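# Regression without a loss function: optimal rates under arbitrary nuisance, with an application to semiparametric mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\theta(x)=T(P_x)$, where $P_x$ is the conditional law of a response and $T$ is a bounded vector-valued functional on a dominated model. Nothing is assumed about how the other features of $P_x$ vary with $x$. We characterize the functionals for which this problem is no harder than Gaussian regression, for every design and every function class. The comparison is in squared $L^2$-risk, up to constant factors in risk and sample size and an additive term $1/n$. For regular functionals of finitely many bounded moments, the criterion reduces to convexity of the level sets. No loss function for $T$ need exist. For functionals with convex level sets that are stably identified by Lipschitz moment conditions, we show that $O(\log n)$ empirical risk minimizations over a finite class attain the optimal oracle inequality, without any model for the nuisance. Under the criterion, and for design densities bounded above and below, we also obtain Stone's rate adaptively in the sup-norm. The results apply to the semiparametric mixture of regressions of Werner, Holzmann and Vandekerkhove, if the unknown component has weight above $1/2$, a bounded fractional moment and a characteristic function bounded below on a suitable interval. No regularity of that component in the covariate is needed.

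**Keywords and phrases:** adaptive estimation, conditional moment restriction, convex level sets, elicitability, oracle inequality, semiparametric mixture.

## 1. Introduction

Many regression problems concern a few features $\theta(x)=T(P_x)$ of the conditional law $P_x$ of a response $Y$ given a covariate $X=x$. For the mean, least squares can exploit any structure of $\theta$, and it does not matter how irregularly the variance or the shape of $P_x$ depends on $x$. The usual route to such results for other functionals is a loss function whose expectation is minimized at $T(P)$. A functional with such a loss is called elicitable, and this property characterizes consistent M-estimation (Dimitriadis et al., 2024). Elicitable functionals have convex level sets (Osband, 1985; Gneiting, 2011). The converse holds for continuous real-valued functionals under mild conditions (Steinwart et al., 2014), but fails for vector-valued ones (Frongillo and Kash, 2015).

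Semiparametric mixtures show what is lost without a loss function. Werner et al. (2020) estimate the weight, scale and location functions in a two-component mixture of regressions with an unknown symmetric component; see also Butucea et al. (2017). Their contrast is the *square* of a conditional expectation, so it has to be estimated from pairs of neighbouring observations. Their theory requires the unknown component and the design density to be as smooth in $x$ as the target. It also smooths over all coordinates of $x$, whatever structure the target has. General methods for conditional moment restrictions rest on similar requirements: they assume that the conditional moments are smooth or lie close to a given class (Ai and Chen, 2003; Athey et al., 2019; Dikkala et al., 2020). Orthogonal learning assumes that the nuisance can be estimated (Foster and Syrgkanis, 2023; Kallus and Oprescu, 2023). For some functionals such assumptions are unavoidable. The minimax rate for a conditional variance, for instance, depends on the smoothness of the mean (Shen et al., 2020; Aronow and Lopatto, 2026).

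In this paper we determine when assumptions on the nuisance can be dropped altogether, and how to estimate in that case.

- A bounded functional on a dominated model can be regressed at the Gaussian $L^2$-rate over every function class if and only if it satisfies an inequality for mixtures, condition **(C)** (Theorem 3.1). For regular functionals of finitely many bounded moments there is a dichotomy: either the level sets are convex and **(C)** holds, or even constant functions cannot be estimated consistently (Theorem 3.3).
- Under Assumption 1, which is stronger than **(C)** and includes these regular functionals, the missing loss function can be replaced by a sequence of $O(\log n)$ data-driven ones. Ordinary risk minimization over a finite class $\mathcal F$ then achieves the approximation error plus $\log(2|\mathcal F|)/n$, up to a constant (Theorem 5.1).
- Under **(C)** and a design density bounded above and below, Stone's rate is attained adaptively in the sup-norm (Theorem 6.1).
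- The mixture model of Werner et al. (2020), under a uniform version of their first identifiability assumption, satisfies Assumption 1. Yet it has no smooth loss function, even with a Gaussian known component (Section 7).

Several ingredients are classical. Tests between convex sets and estimators built from them are due to Le Cam (1973) and Birgé (2006). Convexified models govern the estimation of a single functional (Donoho and Liu, 1991) and adversarial decision making (Foster et al., 2022). Xie and Jiang (2021) use pairwise comparisons to avoid modelling conditional moments in reinforcement learning. Our lower bound uses a random nuisance in the manner of Robins and Ritov (1997). The robustness of estimating equations to a nuisance ranging over a convex set goes back to Bickel (1982). Our algorithm is related to targeted likelihood updates (van der Laan and Rubin, 2006) and to the potential arguments of multicalibration (Hébert-Johnson et al., 2018), which Noarov and Roth (2023) link to convex level sets for real-valued functionals. The new elements are the characterization and the algorithm. The latter uses a divergence that rescales itself with the current error at each $x$, and this is what gives the fast rate in logarithmically many steps.

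Section 2 introduces the model and Section 3 gives the characterization. Section 4 describes the algorithm, whose rate is stated in Section 5. Section 6 treats adaptation in the sup-norm and Section 7 treats mixtures. The proofs are in Sections 8–11.

## 2. Regression of a functional

Let $\mathcal P$ be a set of laws on a measurable space $\mathcal Y$, dominated by a $\sigma$-finite measure. Let $T:\mathcal P\to\Theta$ be a functional with values in a compact set $\Theta\subset\mathbb R^k$. We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with

$$X\sim Q,\qquad Y\mid X=x\ \sim\ P_x\in\mathcal P,\qquad \theta(x)=T(P_x). \tag{2.1}$$

The covariate space $\mathcal X$ is arbitrary. The kernel $x\mapsto P_x$ and the function $\theta$ are measurable. All structural assumptions will concern $\theta$ alone.

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for the norm of $L^2(Q)$. A *class* is a nonempty set $\mathcal F$ of measurable functions $\mathcal X\to\Theta$. Its minimax risk is

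$$\mathcal R_T(n,\mathcal F)=\inf_{\hat\theta}\ \sup_{(P_x):\ \theta\in\mathcal F}\ \mathbb E\|\hat\theta-\theta\|^2 .$$

We let $\mathcal R_G(n,\mathcal F)$ be the same quantity in the Gaussian model $Y=\theta(X)+\mathcal N(0,I_k)$ with the same design $Q$.

The model has a *regular submodel* if there is a kernel $(P^u)_{u\in\Theta}$ in $\mathcal P$ with $T(P^u)=u$ and $\mathrm{KL}(P^u,P^{u'})\le C|u-u'|^2$.

## 3. Identifiability under mixing

If the nuisance oscillates fast enough, the data only show a local average of the laws $P_x$. The parameter must therefore remain identifiable after mixing. For a finitely supported probability measure $\nu$ on $\mathcal P$, put

$$P_\nu=\int P\,d\nu,\qquad T_\nu=\int T\,d\nu,\qquad s_\nu^2=\int|T-T_\nu|^2\,d\nu .$$

Let $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance.

**Condition 1.**

**(C)** There is a $\Gamma<\infty$ such that for all $\nu,\nu'$,

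$$|T_\nu-T_{\nu'}|\le\Gamma\,\big\{h(P_\nu,P_{\nu'})+s_\nu+s_{\nu'}\big\}.$$

For point masses this says that $T$ is Lipschitz in the Hellinger distance. If $\nu$ is carried by one level set and $P_\nu\in\mathcal P$, it says that $P_\nu$ lies in the same level set.

**Theorem 3.1** (Main result: Characterization)**.** *The following are equivalent.*

*(a) Condition* **(C)** *holds.*

*(b) There is a $K$ such that for every $n$, every $Q$ and every finite class $\mathcal F$, some estimator satisfies, for all kernels in (2.1),*

$$\mathbb E\|\hat\theta-\theta\|^2\le K\Big(\min_{f\in\mathcal F}\|f-\theta\|^2+\frac{\log(2|\mathcal F|)}n\Big).$$

*(c) There is an integer $K$ such that for every $n$, every $Q$ and every class $\mathcal F$,*

$$\mathcal R_T(Kn,\mathcal F)\le K\big(\mathcal R_G(n,\mathcal F)+1/n\big).$$

*If the model has a regular submodel, the inequality in (c) also holds with $T$ and $G$ interchanged.*

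The class in (c) is subject to no condition. Thus under **(C)** every minimax upper bound for Gaussian regression over a $\Theta$-valued class transfers to $T$, and with a regular submodel so does every lower bound. The estimators in this theorem may depend on $Q$; those in Theorems 5.1 and 6.1 do not.

**Proposition 3.2.** *Suppose that $T(P_0)=T(P_1)=u$ and that some mixture of $P_0$ and $P_1$ lies in $\mathcal P$ and has parameter $u'\ne u$. Then, for the uniform design on $[0,1]$ and the class consisting of the constants $u$ and $u'$, we have $\mathcal R_T(n,\mathcal F)\ge|u-u'|^2/4$ for all $n$.*

We now give a sufficient condition in terms of moments. Its normalizations can always be achieved by rescaling.

**Assumption 1.** There are separable Hilbert spaces $\mathbb H,\mathbb H'$ and a measurable map $S$ from $\mathcal Y$ into the unit ball of $\mathbb H$. Write $m(P)=\mathbb E_PS(Y)$. For each $u\in\Theta$ there are a nonempty convex subset $C_u$ of the unit ball and a linear map $A_u:\mathbb H\to\mathbb H'$ of norm at most one. The set $\{(u,m):m\in C_u\}$ is compact, and for some $L\ge1$ and all $u,u'\in\Theta$:

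**(A1)** $A_um=0$ for $m\in C_u$, and $\|A_u-A_{u'}\|_{\rm op}\le L|u-u'|$.

**(A2)** $|u-u'|\le L\,|A_{u'}m|$ for $m\in C_u$.

**(A3)** $\operatorname{dist}(m(P),C_u)\le L\,|T(P)-u|$ for $P\in\mathcal P$.

By **(A3)**, $m(P)\in C_{T(P)}$. So $C_u$ is a convex set containing the moment vectors with parameter $u$, and $A_uS(Y)$ is a moment function for $T$. The model $\mathcal P$ itself need not be convex.

**Example 1** (Conditional instrumental variables)**.** Let $Y=(Z,V,W)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ be bounded, and let $\theta$ solve $\mathbb E[Z(W-V^\top\theta(X))\mid X]=0$. Suppose that $\mathbb E[ZV^\top\mid X]$ lies in a known compact convex set $\mathcal J$ of invertible matrices. Up to scaling, Assumption 1 holds with

$$S=(ZV^\top,ZW),\qquad C_u=\{(J,Ju):J\in\mathcal J\},\qquad A_u(J,b)=b-Ju .$$

The first stage $\mathbb E[ZV^\top\mid X=x]$ may be any measurable function with values in $\mathcal J$.

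**Theorem 3.3** (Dichotomy)**.**

*(i) Assumption 1 implies* **(C)**.

*(ii) Let $S:\mathcal Y\to\mathbb R^N$ be bounded and let $\lambda$ be a $\sigma$-finite measure. Let $\mathcal U$ be an open convex subset of $\{m(P):P\ll\lambda\}$, and let $\Lambda:\mathcal U\to\mathbb R^k$ be $C^2$ with derivative of rank $k$. For compact convex $\mathcal K\subset\mathcal U$, consider*

$$\mathcal P=\{P\ll\lambda:m(P)\in\mathcal K\},\qquad T(P)=\Lambda(m(P)),\qquad\Theta=\Lambda(\mathcal K).$$

*If the level sets of $\Lambda$ are convex, Assumption 1 holds for every $\mathcal K$. Otherwise Proposition 3.2 applies for some $\mathcal K$.*

## 4. Estimation methodology

We work under Assumption 1. The natural contrast $|A_um(P_x)|^2$ is quadratic in $P_x$, so a single observation does not estimate it. Instead we keep a working value $m'(x)$ of the moment vector. We project it onto $C_{f(x)}$ for each candidate $f$, and choose the candidate whose projection predicts $S(Y)$ best. Projection onto the true level set always improves the prediction, because that set is convex.

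The geometry of the projection is essential. If a preliminary value $a$ is within $\varepsilon$ of $\theta(x)$, an error in the nuisance affects the moment conditions only in proportion to $\varepsilon$. The divergence should weight the nuisance accordingly, although $\varepsilon$ is unknown and depends on $x$. For $a\in\Theta$ and $m,m'$ in the unit ball, define

$$w_a(m)=\frac{A_am}{2-|m|^2},\qquad D_a(m,m')=(2-|m|^2)\,|w_a(m)-w_a(m')|^2+|w_a(m')|^2\,|m-m'|^2. \tag{4.1}$$

This is the Bregman divergence of the convex function $|A_am|^2/(2-|m|^2)$; see Lemma 9.1. Let

$$\Pi_a(u,m')\in\operatorname*{argmin}_{m\in C_u}D_a(m,m')$$

be a Borel selection, which exists by compactness and continuity. Define the loss

$$\ell(u,y;a,m')=D_a\big(S(y),\Pi_a(u,m')\big)+\tfrac12D_a\big(\Pi_a(u,m'),m'\big). \tag{4.2}$$

Fix a finite class $\mathcal F$ and put $\tau=\lceil1152L^8\rceil$.

**One stage.** The input is a function $a\in\mathcal F$ and $\tau$ fresh batches of $B$ observations.

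1. Put $f_0=a$ and choose $m_0(x)\in C_{a(x)}$ measurably.
2. For $s=1,\dots,\tau$, compute
$$f_s\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac1B\sum_{i\in\text{batch }s}\ell\big(f(X_i),Y_i;\,a(X_i),m_{s-1}(X_i)\big) \tag{4.3}$$
and put $m_s(x)=\Pi_{a(x)}\big(f_s(x),m_{s-1}(x)\big)$.
3. Return one of $f_0,\dots,f_{\tau-1}$, chosen uniformly at random.

**The estimator.** Let $J=\lfloor\log_2(n/\tau)\rfloor$. Start from any element of $\mathcal F$ and run stages $j=1,\dots,J$, with batch sizes $B_j=\lfloor2^{j-J-1}n/\tau\rfloor$. The output of each stage is the input of the next. Call the last output $\hat\theta_n$. If $J<1$, return the starting value.

Step (4.3) is ordinary empirical risk minimization with a pointwise loss. The value $m_s(x)$ is computed from $f_0(x),\dots,f_s(x)$ by $s$ convex projections. It is reset at every stage, and it need not converge to $m(P_x)$.

## 5. Optimal rate of convergence

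**Theorem 5.1** (Main result: Regression by iterated risk minimization)**.** *Let Assumption 1 hold. Suppose that each problem (4.3) is solved up to an additive error $\zeta\ge0$. The estimator $\hat\theta_n\in\mathcal F$ uses at most $\tau\log_2n$ such minimizations. For every design $Q$ and every kernel in (2.1),*

$$\mathbb E\|\hat\theta_n-\theta\|^2\le K\Big(\min_{f\in\mathcal F}\|f-\theta\|^2+\frac{\log(2|\mathcal F|)}n+\zeta\Big),$$

*where $K$ depends only on $L$ and the diameter of $\Theta$.*

The bound has no extra logarithmic factor, and $K$ does not depend on the dimension of $\mathcal X$ or $\mathbb H$. Taking for $\mathcal F$ an $\varepsilon$-net of a larger class gives the entropy rate $\varepsilon^2+\log(2N(\varepsilon))/n$, where $N(\varepsilon)$ is the size of the net.

**Remark 1.** The theorem counts calls to a minimization routine. The problems (4.3) are in general not convex in $f$, and we have not tried to make the constants practical.

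## 6. Adaptive estimation in the supremum norm

Now let $\mathcal X=[0,1]^d$ and fix a degree $r$. For a dyadic cube $I$ of volume $|I|\ge1/n$, put

$$\eta_I=\inf_{\mathsf p}\ \sup_{x\in I}|\theta(x)-\mathsf p(x)|,\qquad v_I=\Big(\frac{\log n}{n|I|}\Big)^{1/2},$$

where $\mathsf p$ ranges over the $\mathbb R^k$-valued polynomials of degree at most $r$.

**Theorem 6.1** (Main result: Adaptive rate of convergence)**.** *Let* **(C)** *hold and let $Q$ have a density with values in $[c_0,C_0]\subset(0,\infty)$. For $n\ge3$ there is an estimator such that, for every kernel in (2.1), with probability at least $1-2n^{-2}$,*

$$|\hat\theta^{\rm ad}_n(x)-\theta(x)|\le K\min_{I\ni x}(\eta_I+v_I)\qquad\text{for all }x\in[0,1]^d .$$

*The estimator and $K$ depend only on $(\mathcal P,T,\Theta)$, $c_0,C_0,d$ and $r$, and $K$ does not depend on $n$.*

*In particular, the sup-norm error is $O\big((\log n/n)^{\alpha/(2\alpha+d)}\big)$ with this probability, uniformly over every Hölder ball of order $\alpha\le r+1$. If there is a regular submodel and $\Theta$ has nonempty interior, this rate is minimax over Hölder balls.*

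This is the rate of Stone (1982). The estimator combines local tournaments with the method of Lepskii (1992). It uses neither $\alpha$ nor the radius of the ball.

## 7. Application to semiparametric mixtures of regressions

In the model of Werner et al. (2020), the conditional density of $Y$ given $X=x$ is

$$\frac{1-p(x)}{\sigma(x)}\,\bar f\Big(\frac y{\sigma(x)}\Big)+p(x)\,g_x\big(y-\mu(x)\big),\qquad\theta=(p,\sigma,\mu). \tag{7.1}$$

Here $\bar f$ is a known symmetric density and $g_x$ is an unknown one. We write $\bar\varphi$ and $\varphi_g$ for the characteristic functions of $\bar f$ and $g$.

**Assumption 2.**

**(M1)** $\Theta$ is a compact subset of $(1/2,1)\times(0,\infty)\times(\mathbb R\setminus\{0\})$, and $\bar f$ has a finite first moment. Put $t_0=\pi/\min_\Theta|\mu|$.

**(M2)** For given $c,M>0$ and $\beta\in(0,1]$, each $g_x$ belongs to the set $\mathcal G$ of symmetric densities with $\varphi_g\ge c$ on $[0,t_0]$ and $\int|y|^\beta g(y)\,dy\le M$.

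**Theorem 7.1.** *Under Assumption 2, model (7.1) satisfies Assumption 1 with a finite-dimensional $\mathbb H$. Hence statements (b) and (c) of Theorem 3.1 and Theorem 5.1 hold for it, as does Theorem 6.1 under its condition on the design. If $\bar f$ is normal and $\mathcal G$ contains a normal density, the model also has a regular submodel.*

Theorems 5.1 and 6.1 of Werner et al. (2020) require $x\mapsto g_x(y)$ and the design density to be $\alpha$-Hölder. They are not uniform in $g$ and hold on interior rectangles. Here $x\mapsto g_x$ is merely measurable, and the rate is uniform over $\mathcal G$ and holds up to the boundary. We do not cover their second identifiability regime, which allows $p\le1/2$ under a condition on the tails of the characteristic functions.

Structure in $\theta$ can now be used even if $g_x$ has none. For instance, let $\theta$ be $\alpha$-Hölder and depend on $d_0$ unknown coordinates of $x\in[0,1]^d$, while $g_x$ depends arbitrarily on all of them. This class has sup-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-d_0/\alpha}+d_0\log d)$. For fixed $d_0$, Theorem 5.1 then gives the squared $L^2$-rate $n^{-2\alpha/(2\alpha+d_0)}+(\log d)/n$.

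The next result shows that these conclusions cannot come from minimizing a single smooth loss.

**Proposition 7.2** (No loss function)**.** *Let $\bar f$ be standard normal, and let the standard normal density satisfy both inequalities in* **(M2)** *strictly. Let $U\subset\Theta$ be an open box. Let $\ell\in C^2(U\times\mathbb R)$ be such that $|\ell|+|\nabla_u\ell|$ is bounded by a polynomial in $|y|$. Then there is a law $P$ in the model, with $T(P)\in U$ and all moments finite, for which $T(P)$ is not the unique minimizer of $u\mapsto\mathbb E_P\ell(u,Y)$ on $U$.*

## References

Ai, C. and X. Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica 71*, 1795–1843.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S., J. Tibshirani, and S. Wager (2019). Generalized random forests. *Ann. Statist. 47*, 1148–1178.

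Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist. 10*, 647–671.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist. 42*, 273–325.

Butucea, C., R. Ngueyep Tzoumpe, and P. Vandekerkhove (2017). Semiparametric topographical mixture models with symmetric errors. *Bernoulli 23*, 825–862.

Dikkala, N., G. Lewis, L. Mackey, and V. Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS*.

Dimitriadis, T., T. Fissler, and J. Ziegel (2024). Characterizing M-estimators. *Biometrika 111*, 339–346.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist. 19*, 633–667.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA 39*, 42–47.

Foster, D. J., A. Rakhlin, A. Sekhari, and K. Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.

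Foster, D. J. and V. Syrgkanis (2023). Orthogonal statistical learning. *Ann. Statist. 51*, 879–908.

Frongillo, R. and I. A. Kash (2015). Vector-valued property elicitation. *COLT*.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc. 106*, 746–762.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold, and G. N. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Kallus, N. and M. Oprescu (2023). Robust and agnostic learning of conditional distributional treatment effects. *AISTATS*. arXiv:2205.11486.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist. 1*, 38–53.

Lepskii, O. (1992). Asymptotically minimax adaptive estimation. I. *Theory Probab. Appl. 36*, 682–697.

Noarov, G. and A. Roth (2023). The statistical scope of multicalibration. *ICML*.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

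Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med. 16*, 285–319.

Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist. 48*, 3589–3618.

Steinwart, I., C. Pasin, R. Williamson, and S. Zhang (2014). Elicitation and identification of properties. *COLT*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist. 10*, 1040–1053.

van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. *Int. J. Biostat. 2*(1).

Werner, H., H. Holzmann, and P. Vandekerkhove (2020). Adaptive estimation in the supremum norm for semiparametric mixtures of regressions. *Electron. J. Stat. 14*, 1816–1871.

Xie, T. and N. Jiang (2021). Batch value-function approximation with only realizability. *ICML*.

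## 8. Proofs for Section 3

### 8.1. Pairwise contrasts

**Lemma 8.1.** *Let* **(C)** *hold and let $M_0<\infty$. There are constants $c_1,C_1>0$ and a measurable function $\Psi(u,u',y)$, antisymmetric in $(u,u')$, such that for $|u|,|u'|\le M_0$ and $P\in\mathcal P$,*

$$\mathbb E_Pe^{\Psi(u,u',Y)}\le1+C_1|T(P)-u|^2-c_1|u-u'|^2. \tag{8.1}$$

*Proof.* Both $|u-T_\nu|^2$ and $s_\nu^2$ are at most $\int|T-u|^2d\nu$. So **(C)** gives, with $\kappa=1/(3(\Gamma+1)^2)$ and for all $u,u'\in\mathbb R^k$,

$$\kappa|u-u'|^2\le h^2(P_\nu,P_{\nu'})+\int|T-u|^2d\nu+\int|T-u'|^2d\nu'. \tag{8.2}$$

Fix $u,u'$ and a probability measure $\lambda$ dominating $\mathcal P$. For $|\psi|\le1$ put

$$b_\psi(P)=\mathbb E_P(-\psi-\psi^2/2)+|T(P)-u|^2,\qquad b'_\psi(P)=\mathbb E_P(\psi-\psi^2/2)+|T(P)-u'|^2 .$$

The payoff $\int b_\psi\,d\nu+\int b'_\psi\,d\nu'$ is affine in $(\nu,\nu')$. It is concave and norm-continuous in $\psi$ on the weakly compact convex set $\{|\psi|\le1\}\subset L^2(\lambda)$, hence weakly upper semicontinuous. By the minimax theorem of Fan (1953), these properties allow us to interchange the maximum over $\psi$ and the infimum over $(\nu,\nu')$.

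Let $q,q'$ be the densities of $P_\nu,P_{\nu'}$, and take $\psi=(q'-q)/(q+q')$ with $0/0=0$. The terms of the payoff that involve $\psi$ then add up to

$$\frac12\int\frac{(q'-q)^2}{q+q'}\,d\lambda\ \ge\ h^2(P_\nu,P_{\nu'}).$$

By (8.2) there is therefore a single $\psi$ for which $b=\inf_Pb_\psi(P)$ and $b'=\inf_Pb'_\psi(P)$ satisfy $b+b'\ge\kappa|u-u'|^2$. Put $\Psi=\psi/2+(b-b')/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\log\mathbb E_Pe^{\Psi}\le\tfrac12|T(P)-u|^2-\tfrac\kappa4|u-u'|^2,\qquad\log\mathbb E_Pe^{-\Psi}\le\tfrac12|T(P)-u'|^2-\tfrac\kappa4|u-u'|^2 .$$

To obtain measurability, carry out this construction for rational pairs only. If $u$ precedes $u'$ lexicographically, use the first rational pair, in a fixed enumeration, whose entries are within $\epsilon|u-u'|$ of $u$ and $u'$. For small $\epsilon$, depending on $\kappa$, only the constants change. Extend by antisymmetry. Finally, $e^{z-z'}\le1+Cz-cz'$ for $z,z'$ in a bounded subset of $[0,\infty)$, which gives (8.1). □

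Given a finite set $\mathcal N$ of functions, say that $f'$ *beats* $f$ if $\sum_i\Psi(f(X_i),f'(X_i),Y_i)\ge0$. Integrating (8.1) over $X$ and applying Markov's inequality gives

$$\mathbb P(f'\text{ beats }f)\le\exp\big\{n\big(C_1\|f-\theta\|^2-c_1\|f-f'\|^2\big)\big\}. \tag{8.3}$$

The *tournament estimator* $\hat\theta$ of Birgé (2006) minimizes $\max\{\|f-f'\|:f'\in\mathcal N\text{ beats }f\}$ over $f\in\mathcal N$. Of any two functions, at least one beats the other. Hence, for any $f^*\in\mathcal N$ and $\rho>0$,

$$\|\hat\theta-f^*\|\ge\rho\quad\Longrightarrow\quad\text{some }f'\in\mathcal N\text{ with }\|f'-f^*\|\ge\rho\text{ beats }f^*. \tag{8.4}$$

### 8.2. Proof of Theorem 3.1

*(a) implies (b).* Take $\mathcal N=\mathcal F$ and let $f^*$ be the element closest to $\theta$. By (8.3) and (8.4),

$$\mathbb P(\|\hat\theta-f^*\|\ge\rho)\le|\mathcal F|\exp\{n(C_1\|f^*-\theta\|^2-c_1\rho^2)\}.$$

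Integrating this tail bound gives (b).

*(a) implies (c), and the last assertion.* We prove the following comparison. If one model has a regular submodel and minimax risk $\mathcal R_1$, and a second satisfies **(C)** and has minimax risk $\mathcal R_2$, then

$$\mathcal R_2(Kn,\mathcal F)\le K\big(\mathcal R_1(n,\mathcal F)+1/n\big).$$

This suffices, because the Gaussian model can play either role. It is its own regular submodel. It satisfies **(C)** because $T_\nu$ is the mean of $P_\nu$, and the mean is Hellinger-Lipschitz on laws with uniformly bounded second moments.

Put $\varepsilon_0^2=9\mathcal R_1(n,\mathcal F)+1/n$. Let $\varepsilon\ge\varepsilon_0$, and consider $N\ge2$ elements of $\mathcal F$ that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. Fano's inequality in the regular submodel gives

$$\frac{\varepsilon^2}9\ge\mathcal R_1(n,\mathcal F)\ge\frac{\varepsilon^2}4\Big(1-\frac{16Cn\varepsilon^2+\log2}{\log N}\Big).$$

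Since $n\varepsilon^2\ge1$, it follows that $\log N\le C_2n\varepsilon^2$.

Let $\mathcal N$ be a maximal $\varepsilon_0$-separated subset of $\mathcal F$. Cover balls in $\mathcal F$ successively by balls of half the radius. This shows that a ball of radius $2^j\varepsilon_0$, $j\ge1$, contains at most $\exp(C_24^jn\varepsilon_0^2)$ elements of $\mathcal N$. In particular $\mathcal N$ is finite.

Run the tournament on $\mathcal N$ with $Kn$ observations from the second model. Let $f^*\in\mathcal N$ be within $\varepsilon_0$ of $\theta$. By (8.3) and (8.4),

$$\mathbb P(\|\hat\theta-f^*\|\ge2^j\varepsilon_0)\le\sum_{i\ge j}\exp\big\{n\varepsilon_0^2\big(C_24^{i+1}+KC_1-Kc_14^i\big)\big\}.$$

If $c_14^j\ge2C_1$ and $Kc_1\ge8C_2+2$, the right side is at most $\sum_{i\ge j}e^{-4^i}$. Hence $\mathbb E\|\hat\theta-\theta\|^2\le C_3\varepsilon_0^2$. Enlarging $K$ proves the comparison.

*Each of (b) and (c) implies (a).* Suppose that **(C)** fails. For each $\nu$, choose the value $u$ of $T$ on its support that is nearest to $T_\nu$. Then $|u-T_\nu|\le s_\nu$ and $\int|T-u|^2d\nu\le2s_\nu^2$. Consequently, for every $\epsilon>0$ there are $\nu,\nu'$ and $u,u'\in\Theta$, with $\rho=|u-u'|>0$, such that

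$$h^2(P_\nu,P_{\nu'})+\int|T-u|^2d\nu+\int|T-u'|^2d\nu'\le\epsilon\rho^2 .$$

Let $Q$ be uniform on $[0,1]$ and let $n=\lceil B/\rho^2\rceil$, with $B$ to be chosen. Let $\mathcal F$ consist of the $\Theta$-valued functions at squared distance at most $2\epsilon\rho^2$ from one of the constants $u,u'$. The sample mean shows that $\mathcal R_G(n,\mathcal F)\le4\epsilon\rho^2+k/n$.

Apply (c) to $\mathcal F$, or (b) to $\{u,u'\}$. In both cases some estimator based on $Kn$ observations has risk at most $K'(\epsilon+1/B)\rho^2$ on $\mathcal F$, where $K$ is taken to be an integer and $K'$ depends only on $K$ and $k$. Fix $B$ large. For small $\epsilon$, the test that accepts $u$ when $\|\hat\theta-u\|<\rho/2$ then has both error probabilities at most $1/8$ on $\mathcal F$.

Now divide $[0,1]$ into $N$ equal cells. On each cell let $P_x$ be constant, drawn independently from $\nu$. As $N\to\infty$, we have $\|\theta-u\|^2\le2\epsilon\rho^2$ with prior probability tending to one. The probability that two covariates share a cell tends to zero, so the marginal law of the sample converges in total variation to $(Q\otimes P_\nu)^{\otimes Kn}$. The same holds for $\nu'$.

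The test thus shows that these two product laws are at total variation distance at least $3/4$. But this distance is at most

$$\{2Kn\,h^2(P_\nu,P_{\nu'})\}^{1/2}\le\{2K(B+\operatorname{diam}^2\Theta)\,\epsilon\}^{1/2},$$

which is a contradiction for small $\epsilon$. □

### 8.3. Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* Use the random cells above, with $\nu$ carried by $\{P_0,P_1\}$ and $T(P_\nu)=u'$. Every kernel drawn has $\theta\equiv u$. As $N\to\infty$, the law of the sample converges in total variation to its law under the constant kernel $P_\nu$, which has $\theta\equiv u'$. It remains to note that $\|\hat\theta-u\|^2+\|\hat\theta-u'\|^2\ge|u-u'|^2/2$. □

*Proof of Theorem 3.3.* (i) Choose $u,u'$ from $\nu,\nu'$ as above. By **(A3)** and convexity, there is an $m\in C_u$ within $2Ls_\nu$ of $m(P_\nu)$. Likewise there is an $m'\in C_{u'}$ within $2Ls_{\nu'}$ of $m(P_{\nu'})$. By **(A1)** and **(A2)**,

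$$|u-u'|\le L|A_{u'}(m-m')|\le L\big\{2Ls_\nu+2Ls_{\nu'}+2\sqrt2\,h(P_\nu,P_{\nu'})\big\}.$$

This gives **(C)**.

(ii) If some level set is not convex, take for $\mathcal K$ a segment that shows this.

Suppose now that the level sets $F_u=\Lambda^{-1}(u)$ are convex. Each is a convex submanifold of codimension $k$, so it is open in its affine hull $E_u$. It is also closed in $\mathcal U$. Since $E_u\cap\mathcal U$ is connected, $F_u=E_u\cap\mathcal U$.

Choose $\delta>0$ such that the closed $2\delta$-neighbourhood of $\mathcal K$ lies in $\mathcal U$. Let $C_u$ be the intersection of $F_u$ with the closed $\delta$-neighbourhood of $\mathcal K$. Let $A_uz$ be the difference between $z$ and its orthogonal projection onto $E_u$. These affine maps become linear when a constant coordinate is appended to $S$. The graph of $u\mapsto C_u$ is compact.

By the implicit function theorem and compactness, for $m\in\mathcal K$ and $u$ close to $\Lambda(m)$ there is an $m^*\in C_u$ with $|m^*-m|\le C|u-\Lambda(m)|$. For other $u\in\Theta$ such a bound follows from boundedness. This is **(A3)**.

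For any $m^*\in F_u$ we have $A_uz=N(m^*)(z-m^*)$, where $N(m)$ is the orthogonal projection onto the row space of $\Lambda'(m)$. The map $N$ is $C^1$. Together with the preceding bound this gives **(A1)**.

Finally, let $m\in C_u$. If $|A_{u'}m|\le\delta$, the projection of $m$ onto $E_{u'}$ lies in $\mathcal U$, hence in $F_{u'}$. The Lipschitz continuity of $\Lambda$ on the $2\delta$-neighbourhood then gives **(A2)**. If $|A_{u'}m|>\delta$, **(A2)** follows from the boundedness of $\Theta$. □

## 9. Proof of Theorem 5.1

### 9.1. Properties of the divergence

Put $R_a(m)=|A_am|^2/(2-|m|^2)$.

**Lemma 9.1.** *Let $m,m'$ lie in the unit ball and write $D=D_a(m,m')$.*

*(i) $D=R_a(m)-R_a(m')-\langle\nabla R_a(m'),m-m'\rangle$ and $0\le D\le12$. In particular $R_a$ is convex.*

*(ii) $|\nabla R_a(m)-\nabla R_a(m')|\le8\sqrt D$.*

*(iii) If $m\in C_u$ and $m'\in C_{u'}$, then $|u-u'|^2\le36L^6D$.*

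*(iv) If $m=m(P)$ and $m'\in C_a$, then $D\le L^2|T(P)-a|^2$.*

*Proof.* Write $w=w_a(m)$, $w'=w_a(m')$, $\gamma=2-|m|^2$, $\gamma'=2-|m'|^2$ and $\Delta=m-m'$. Then $|w|,|w'|\le1$ and $\gamma,\gamma'\in[1,2]$. Moreover,

$$A_am=\gamma w,\qquad R_a(m)=\gamma|w|^2,\qquad\nabla R_a(m)=2A_a^*w+2|w|^2m .$$

(i) Since $2\langle m',\Delta\rangle=\gamma'-\gamma-|\Delta|^2$, the Bregman divergence equals

$$\gamma|w|^2-\gamma'|w'|^2-2\langle w',\gamma w-\gamma'w'\rangle-|w'|^2(\gamma'-\gamma-|\Delta|^2)=\gamma|w-w'|^2+|w'|^2|\Delta|^2 .$$

This is (4.1), and it is at most $8+4$. We note that

$$|w-w'|\le\sqrt D,\qquad|w'|\,|\Delta|\le\sqrt D. \tag{9.1}$$

(ii) The difference of the gradients has norm at most

$$2|w-w'|+2\big||w|^2-|w'|^2\big|+2|w'|^2|\Delta|,$$

which is at most $8\sqrt D$ by (9.1).

(iii) Since $|\gamma-\gamma'|\le2|\Delta|$, we have

$$|A_a\Delta|\le\gamma|w-w'|+|\gamma-\gamma'|\,|w'|\le4\sqrt D .$$

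By **(A2)**, $|u'-a|\le L|A_am'|\le2L|w'|$. Using **(A2)**, **(A1)** and (9.1), we obtain

$$|u-u'|\le L|A_{u'}\Delta|\le L\big(|A_a\Delta|+L|u'-a|\,|\Delta|\big)\le L(4+2L^2)\sqrt D\le6L^3\sqrt D .$$

(iv) Here $w'=0$, so $D=R_a(m)\le|(A_a-A_{T(P)})m|^2\le L^2|T(P)-a|^2$. □

### 9.2. One minimization

Let $f^*\in\mathcal F$ be closest to $\theta$, and put $b=\|f^*-\theta\|$. Fix a stage and its input $a$. For a function $\tilde m$ with values in the unit ball, define the potential

$$V(\tilde m)=\int D_{a(x)}\big(m(P_x),\tilde m(x)\big)\,dQ(x)\ \ge0 .$$

**Lemma 9.2.** *Conditionally on everything before batch $s$,*

$$V(m_{s-1})-\mathbb E\,V(m_s)\ \ge\ \frac{\|f_{s-1}-f^*\|^2}{144L^6}-64L^2b^2-\frac{1296\log|\mathcal F|}B-\zeta .$$

*Proof.* We suppress the argument $X$ and the index $a(X)$. Write $m'=m_{s-1}$, and for $f\in\mathcal F$ put

$$m_f=\Pi(f,m'),\qquad D_f=D(m_f,m'),\qquad G_f=\nabla R(m_f)-\nabla R(m'),\qquad\delta_f=\mathbb ED_f .$$

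By Lemma 9.1(i), every $z$ in the unit ball satisfies the three-point identity

$$D(z,m')-D(z,m_f)=D_f+\langle G_f,z-m_f\rangle. \tag{9.2}$$

Taking $z=S(Y)$ shows that (4.3) amounts to maximizing the batch average $\bar W_f$ of

$$W_f=\tfrac12D_f+\langle G_f,S(Y)-m_f\rangle .$$

The right side of (9.2) is affine in $z$, and $\mathbb E[S(Y)\mid X]=m(P_X)$. With $\omega_f=\mathbb EW_f$ we therefore have

$$V(m')-V(m_f)=\omega_f+\delta_f/2. \tag{9.3}$$

By Lemma 9.1(i) and (ii), $|W_f|\le18\sqrt{D_f}\le72$. For $\lambda=1/1296$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives

$$\log\mathbb Ee^{\lambda(W_f-\omega_f)}\le324\lambda^2\delta_f=\lambda\delta_f/4 .$$

By independence within the batch and Jensen's inequality,

$$\mathbb E\max_{f\in\mathcal F}\big(\bar W_f-\omega_f-\delta_f/4\big)\le\frac{\log|\mathcal F|}{\lambda B}.$$

We also have $\bar W_{f_s}\ge\bar W_{f^*}-\zeta$. Together with (9.3), this yields

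$$V(m')-\mathbb E\,V(m_s)\ge\omega_{f^*}-\frac{1296\log|\mathcal F|}B-\zeta .$$

It remains to bound $\omega_{f^*}$ from below. The set $C_{f^*(X)}$ is convex, and $m_{f^*}$ minimizes $D(\cdot,m')$ over it. Hence $\langle G_{f^*},z-m_{f^*}\rangle\ge0$ for all $z$ in this set. By **(A3)**, one such $z$ is within $L|\theta-f^*|$ of $m(P_X)$. Consequently,

$$\mathbb E[W_{f^*}\mid X]\ge\tfrac12D_{f^*}-8L\sqrt{D_{f^*}}\,|\theta-f^*|\ge\tfrac14D_{f^*}-64L^2|\theta-f^*|^2 .$$

Finally, $m_{f^*}\in C_{f^*}$ and $m'\in C_{f_{s-1}}$. So Lemma 9.1(iii) gives $D_{f^*}\ge|f^*-f_{s-1}|^2/(36L^6)$. □

### 9.3. Contraction over the stages

By Lemma 9.1(iv),

$$V(m_0)\le L^2\|a-\theta\|^2\le2L^2\big(\|a-f^*\|^2+b^2\big).$$

Sum Lemma 9.2 over $s=1,\dots,\tau$ and use $V(m_\tau)\ge0$. Conditionally on $a$, this gives

$$\frac1\tau\sum_{s=0}^{\tau-1}\mathbb E\|f_s-f^*\|^2\le\frac{288L^8}\tau\|a-f^*\|^2+C_L\Big(b^2+\frac{\log|\mathcal F|}B+\zeta\Big),$$

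where $C_L$ depends only on $L$. The left side is the mean squared distance from the output of the stage to $f^*$. By the choice of $\tau$, the first coefficient on the right is at most $1/4$.

Let $e_j$ be the mean squared distance from the output of stage $j$ to $f^*$. The stages use $\tau\sum_jB_j\le n$ observations, and $B_j\ge\max\{1,2^{j-J-2}n/\tau\}$. Hence

$$e_j\le\tfrac14e_{j-1}+C_L\Big(b^2+\zeta+2^{J-j+2}\,\frac{\tau\log|\mathcal F|}n\Big).$$

Iterating gives

$$e_J\le4^{-J}\operatorname{diam}^2\Theta+\tfrac43C_L(b^2+\zeta)+8C_L\frac{\tau\log|\mathcal F|}n .$$

Since $4^{-J}\le2\tau/n$, the theorem follows from the triangle inequality. If $J<1$, then $n<2\tau$ and the bound is trivial. □

## 10. Proof of Theorem 6.1

Put $M_0=2\max_{u\in\Theta}|u|$. Take the dyadic cubes of each generation to be disjoint. There are at most $2n$ cubes with $|I|\ge1/n$.

*Local estimators.* On each cube $I$, let $\mathcal N_I$ be a sup-norm $1/n$-net of the polynomials of degree at most $r$ that are bounded by $M_0$ on $I$. We can arrange that $\log|\mathcal N_I|\le C\log n$. A best uniform approximation to $\theta$ on $I$ is bounded by $M_0$. So some $f^*\in\mathcal N_I$ is uniformly within $\eta_I+1/n$ of $\theta$.

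Let $\hat\theta_I$ be the tournament estimator on $\mathcal N_I$, computed with the contrast $\Psi\cdot1\{X\in I\}$ and the norm $\|f\|_I^2=|I|^{-1}\int_I|f|^2dx$. By (8.1) and the bounds on the design density,

$$\mathbb P(\|\hat\theta_I-f^*\|_I\ge\rho)\le|\mathcal N_I|\exp\big\{n|I|\big(C_0C_1(\eta_I+1/n)^2-c_0c_1\rho^2\big)\big\}.$$

If $\rho$ is a large multiple of $\eta_I+v_I$, this is at most $n^{-3}$. On polynomials of degree at most $r$, the norm $\|\cdot\|_I$ is equivalent to the sup-norm on $I$, uniformly in $I$. Hence, with probability at least $1-2n^{-2}$,

$$\sup_I|\hat\theta_I-\theta|\le K_1(\eta_I+v_I)\qquad\text{for all }I. \tag{10.1}$$

*Selection of the cube.* Call $I\ni x$ admissible if $|\hat\theta_I(x)-\hat\theta_{I'}(x)|\le4K_1v_{I'}$ for all cubes $I'$ with $x\in I'\subset I$. The smallest cube containing $x$ is always admissible. Put $\hat\theta^{\rm ad}_n(x)=\hat\theta_I(x)$ for the largest admissible $I$.

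Assume (10.1). As the cubes containing $x$ shrink, $\eta_I$ decreases and $v_I$ increases. Let $I^*$ be the largest of them with $\eta_I\le v_I$. By (10.1), $I^*$ is admissible. Therefore

$$|\hat\theta^{\rm ad}_n(x)-\theta(x)|\le6K_1v_{I^*}.$$

A cube $I\subset I^*$ has $v_I\ge v_{I^*}$. A strictly larger cube contains the parent of $I^*$, and so has $\eta_I\ge2^{-d/2}v_{I^*}$. This proves the asserted bound.

If there is no such $I^*$, then $\eta_I\ge2^{-d/2}$ for all $I\ni x$. In that case the bound follows from the boundedness of $\hat\theta_n^{\rm ad}$ and $\theta$.

*Hölder classes.* On a Hölder ball of order $\alpha\le r+1$, Taylor's formula gives $\eta_I\le C|I|^{\alpha/d}$. Choosing $|I|\asymp(\log n/n)^{d/(2\alpha+d)}$ gives the stated rate.

For the lower bound, work in the regular submodel. Add to an interior point of $\Theta$ one of about $\delta^{-d}$ disjoint smooth bumps of width $\delta$ and height $c\delta^\alpha$. The Kullback–Leibler divergences between the resulting laws of the sample are $O(n\delta^{2\alpha+d})$. Fano's inequality applies when $\delta$ is a small multiple of $(\log n/n)^{1/(2\alpha+d)}$. □

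## 11. Proofs for Section 7

*Proof of Theorem 7.1.* Let $\Phi$ be the set of real functions $\varphi$ on $[0,t_0]$ with

$$\varphi(0)=1,\qquad c\le\varphi\le1,\qquad|\varphi(t)-\varphi(s)|\le2M|t-s|^\beta .$$

This set is convex and compact in the uniform norm. It contains $\varphi_g$ for every $g\in\mathcal G$, because $|e^{iz}-1|\le2|z|^\beta$.

For $u=(p,\sigma,\mu)$ and $\varphi\in\Phi$, put

$$m_{u,\varphi}(t)=(1-p)\bar\varphi(\sigma t)+p\,\varphi(t)e^{i\mu t}.$$

For $u'=(p',\sigma',\mu')$, the moment function of Werner et al. (2020) leads to

$$\begin{aligned}e(t)&=\operatorname{Im}\big[e^{-i\mu't}\{m_{u,\varphi}(t)-(1-p')\bar\varphi(\sigma't)\}\big]\\&=p\,\varphi(t)\sin\big((\mu-\mu')t\big)+\big\{(1-p')\bar\varphi(\sigma't)-(1-p)\bar\varphi(\sigma t)\big\}\sin(\mu't).\end{aligned}$$

We claim that for some $\kappa>0$,

$$\sup_{0\le t\le t_0}|e(t)|\ge\kappa|u-u'|\qquad\text{for all }u,u'\in\Theta,\ \varphi\in\Phi. \tag{11.1}$$

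*Identification.* Suppose that $e\equiv0$. We follow the argument of Werner et al. (2020, Theorem 3.1). The value $t=\pi/|\mu'|$ shows that $\mu/\mu'$ is an integer. Dividing by $t$ and letting $t\to0$ gives $p\mu=p'\mu'$. Since $p'/p\in(1/2,2)$, we obtain $\mu=\mu'$ and $p=p'$. It follows that $\bar\varphi(\sigma t)=\bar\varphi(\sigma't)$ on $[0,t_0]$. If $\sigma\ne\sigma'$, iterating this identity gives $\bar\varphi=1$ near zero, which is impossible for a density. So $u=u'$.

*Stability.* Suppose that (11.1) fails along a sequence $(u_j,u_j',\varphi_j)$. By compactness and the identification step, we may assume that

$$u_j,u'_j\to u,\qquad\varphi_j\to\varphi,\qquad\frac{u_j-u_j'}{|u_j-u_j'|}\to(v_p,v_\sigma,v_\mu)\ne0 .$$

The function $\bar\varphi$ is $C^1$. Dividing $e$ by $|u_j-u'_j|$ and passing to the limit gives

$$v_\mu\,p\,t\,\varphi(t)+\big\{v_p\bar\varphi(\sigma t)-v_\sigma(1-p)\,t\,\bar\varphi'(\sigma t)\big\}\sin(\mu t)=0\qquad\text{on }[0,t_0].$$

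The value $t=\pi/|\mu|$ gives $v_\mu=0$. Dividing by $t$ and letting $t\to0$ gives $v_p=0$. Since $\bar\varphi$ is not constant near zero, $v_\sigma=0$ as well. This contradiction proves (11.1).

*Verification of Assumption 1.* The functions $e/|u-u'|$, $u\ne u'$, are uniformly equicontinuous. So (11.1) remains true, with $\kappa/2$ in place of $\kappa$, when the supremum is restricted to a sufficiently fine finite grid $\mathcal T\subset[0,t_0]$. Up to scaling, take

$$S(y)=\big(1,(e^{ity})_{t\in\mathcal T}\big),\qquad C_u=\big\{\big(1,(m_{u,\varphi}(t))_{t\in\mathcal T}\big):\varphi\in\Phi\big\},$$

$$A_u(z_0,z)=\Big(\operatorname{Im}\big[e^{-i\mu t}\{z_t-(1-p)\bar\varphi(\sigma t)z_0\}\big]\Big)_{t\in\mathcal T}.$$

The sets $C_u$ are convex because $m_{u,\varphi}$ is affine in $\varphi$, and their graph is compact. Condition **(A1)** is immediate. Condition **(A2)** is the grid version of (11.1), which also shows that $T$ is well defined. Condition **(A3)** follows by changing $u$ while keeping $\varphi$ fixed.

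*Regular submodel.* Let $\bar f$ and $g\in\mathcal G$ be normal. The divergence between two mixtures is at most the divergence between the corresponding joint laws of response and component label. The latter is a weighted sum of divergences between Bernoulli laws and between normal laws. It is $O(|u-u'|^2)$ on the compact set $\Theta$. □

*Proof of Proposition 7.2.* Suppose that $T(P)$ is always the unique minimizer. Then $\mathbb E_P\nabla_u\ell(u,Y)=0$ whenever $T(P)=u\in U$ and $P$ has all moments.

We may perturb the standard normal density by a small multiple of any even, smooth, compactly supported function with integral zero, and remain in $\mathcal G$. Write subscripts for partial derivatives. It follows that

$$\ell_j(u,\mu+z)+\ell_j(u,\mu-z)=2\ell_j(u,\mu)\qquad\text{for all }z\in\mathbb R,\ u\in U,\ j\in\{\sigma,\mu\}. \tag{11.2}$$

Differentiate the identity for $j=\sigma$ with respect to $\mu$, and the identity for $j=\mu$ with respect to $\sigma$. Subtracting the two shows that

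$$\ell_{\sigma y}(u,\mu+z)+\ell_{\sigma y}(u,\mu-z)$$

does not depend on $z$. Differentiating (11.2) for $j=\sigma$ with respect to $z$ shows that these two terms are equal. Hence $\ell_\sigma(u,\cdot)$ is affine in $y$.

Now take two laws with $g$ standard normal, the same $p$ and $\mu$, and different $\sigma$. Both have mean $p\mu$. With $p$ and $\mu$ held fixed, their expected losses therefore have the same derivative in $\sigma$, and differ by a constant. They cannot have different unique minimizers. □
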